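# How Demand Monotone Can a Proportional Attribution Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundararajan and Najmi single out Baseline Shapley (BShap) by Demand Monotonicity, and Integrated Gradients (IG) by Proportionality. No method with Linearity, Dummy and Efficiency has both properties. We determine how close such a method can come, for a zero baseline and non-negative explicands.

Raise one feature, so that the explicand moves from $x$ to $y$. Outside degenerate cases, there is a monotone model on which every proportional method multiplies that feature's attribution by $\|x\|_1/\|y\|_1$. We construct a gradient-free proportional method, *Cyclic Shapley*, that never does worse on a model that is non-decreasing in the feature. IG can lose the entire attribution. On continuously differentiable models, Cyclic Shapley is the **unique** symmetric and reversible proportional method with this optimal guarantee.

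We also relax Proportionality. With exact Demand Monotonicity, $n$ features in $[0,1]$ and a 1-Lipschitz function of their sum, the optimal error is $\Theta(1)$, while that of BShap is $\Omega(\sqrt n)$. For symmetric, scale-invariant methods that are demand monotone up to a factor $K$, the optimal error on functions of the sum with bounded third derivative has order $K^{-2/3}$.

## 1 Motivation and Related Work

An attribution method divides the change in a model's score, between a baseline and an explicand, among the features. Sundararajan and Najmi [SN] give two uniqueness statements whose axioms differ in one place. Demand Monotonicity says that raising a feature on which the model is monotone should not lower its attribution, and it leads to BShap. Proportionality says that a model that sees only the sum of its features should credit them in proportion to their values, and it leads to IG.

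A lender whose features are debts in dollars may want both. One more dollar of card debt should not reduce the blame on the card. If only total debt matters, every dollar should be blamed equally. We ask how much of one requirement must be given up to get the other. The closest earlier work is as follows.

1. Neyman [N] shows that the Shapley value of a weighted majority game approaches the proportional split when the weights are small and the quota is not extreme. Kurz [K] gives examples in which the distance has square-root order. These results concern one fixed method.
2. Friedman and Moulin [FM] prove the cost-sharing theorems behind [SN]. They also prove that the two axioms are incompatible under additivity and Dummy, even without scale invariance. We know of no earlier optimal quantitative form of this impossibility.
3. [SN] carry these axioms over to model explanation. They connect BShap to IG by cutting features into micro features, and they associate Proportionality with smooth interpolation from baseline to explicand.
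4. Lundstrom, Huang and Razaviyayn [LHR] observe that the reduction to cost-sharing needs a positivity assumption. With that assumption, [LR] characterize IG by Proportionality and scale invariance.
5. [C] compares the monotonicity properties of BShap and IG on monotone models.

Section 3 gives a lower bound for every proportional method. Section 4 contains our main result: a method that meets this bound exactly, and a uniqueness theorem for it. Section 5 gives bounds of matching order when Proportionality is the axiom that yields.

## 2 Preliminaries

The features are $N=\{1,\dots,n\}$, with $n\ge2$. As in the cost-sharing normalization of [SN], **the baseline is $0$ and the explicand $x$ is non-negative**.

We write $|x|=\sum_i x_i$, and $x_{-i}$ for $x$ without coordinate $i$. When $i$ is understood, $(a,z)$ is the point with $i$-th coordinate $a$ and other coordinates $z$. We write $x\le_i y$ if $x_i\le y_i$ and $x_{-i}=y_{-i}$.

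An *attribution method* $A$ takes an explicand $x$ and a model $f$ on the box $[0,x]=\prod_i[0,x_i]$, and returns $A(f,x)\in\mathbb R^n$. Thus a method consults the model only between the baseline and the explicand, as BShap and IG do. Models are continuously differentiable unless we say otherwise.

### 2.1 BShap and IG

BShap moves the features from $0$ to their explicand values one at a time, in a uniformly random order. The attribution $bs_i(f,x)$ is the expected change in $f$ when $i$ moves. IG moves all features together:

$$IG_i(f,x)=x_i\int_0^1\partial_if(tx)\,dt.$$

### 2.2 Axioms

We call a method **basic** if it satisfies the following three axioms.

- **Linearity.** $A(f,x)$ is linear in $f$.
- **Dummy.** If $f$ does not depend on feature $i$ on $[0,x]$, then $A_i(f,x)=0$. In particular, this holds when $x_i=0$.
- **Efficiency.** $\sum_iA_i(f,x)=f(x)-f(0)$.

The next four axioms are also from [SN], specialized to our setting.

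- **Symmetry.** If $x_i=x_k$ and $f$ is symmetric in $i$ and $k$, then $A_i(f,x)=A_k(f,x)$.
- **Affine Scale Invariance (ASI).** Changing the unit of one feature, in both the model and the explicand, leaves the attributions unchanged.
- **Proportionality.** If $f(z)=g(|z|)$ and $x\neq0$, then $A_i(f,x)=\frac{x_i}{|x|}\big(g(|x|)-g(0)\big)$.
- **Demand Monotonicity (DM).** If $x\le_i y$ and $f$ is non-decreasing in feature $i$ on $[0,y]$, then $A_i(f,x)\le A_i(f,y)$.

We use three further properties.

- **Reversibility.** If $\tilde f(z)=f(x-z)$, then $A(\tilde f,x)=-A(f,x)$. That is, exchanging the baseline and the explicand negates the explanation. This is the self-duality of cooperative game theory, and both BShap and IG satisfy it.
- **Diluted DM.** Under the hypotheses of DM, $|x|\,A_i(f,x)\le|y|\,A_i(f,y)$. For instance, if raising a feature increases the total by 1%, its attribution falls by at most 1%.
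- **$K$-DM**, for $K\ge1$. Under the hypotheses of DM, $A_i(f,x)\le K\,A_i(f,y)$.

## 3 An Analysis of Proportionality

The following quantitative form of the impossibility in [FM] shows that a proportional method can promise nothing stronger than Diluted DM.

**Theorem 3.1 (Lower bound).** *Let $x\le_i y$, with $x_i>0$ and $x_{-i}\ne0$. There is a model $f$, non-decreasing in every feature, such that every basic proportional method has*

$$A_i(f,y)=\frac{|x|}{|y|}\,A_i(f,x)>0 .$$

*Proof.* Let $g(r)=1-(1-r/x_i)_+^2$. This function is concave, vanishes at $0$, and equals $1$ for $r\ge x_i$. Put

$$f(z)=g(z_i)+g(|z_{-i}|)-g(|z|).$$

Concavity makes every partial derivative of $f$ non-negative.

Let $v\in\{x,y\}$. By Dummy and Efficiency, feature $i$ receives $1$ from the first term and $0$ from the second. By Proportionality, it receives $-v_i/|v|$ from the third. Hence $A_i(f,v)=|x_{-i}|/|v|$. ∎

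IG is far from this bound.

**Example 3.2 (IG can lose everything).** Take $x,y$ as above with $x\neq y$. The point $x/2$ is not on the segment from $0$ to $y$. Let $h\ge0$ be a smooth bump around $x/2$ that vanishes on that segment, and let $f(z)=\int_0^{z_i}h(u,z_{-i})\,du$. Then $f$ is non-decreasing in $i$, and $IG_i(f,x)>0=IG_i(f,y)$. This happens however close $y$ is to $x$.

## 4 Cyclic Shapley and its Properties

### 4.1 Cyclic Shapley (CShap)

For $x\ne0$, draw a path from $0$ to $x$ as follows.

1. Choose a *held* feature $j$ with probability $x_j/|x|$, and move it to a uniformly random $a\in[0,x_j]$.
2. Move the other features to their explicand values one at a time, in a uniformly random order.
3. Move $j$ from $a$ to $x_j$.

The attribution $cs_i(f,x)$ is the expected change in $f$ during the moves of $i$. We set $cs(f,0)=0$. Define

$$H_i(f,x)=\int_0^{x_i}\big[f(a,0)-f(0)+f(x)-f(a,x_{-i})\big]\,da .$$

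Separating the case $j=i$ from the others gives

$$|x|\,cs_i(f,x)=H_i(f,x)+\sum_{j\ne i}\int_0^{x_j}bs_i\big(f|_{z_j=a},\,x_{-j}\big)\,da. \tag{1}$$

One path costs $n+2$ evaluations of the model and no gradients.

**Theorem 4.1 (The lower bound is attained).** *CShap is basic and satisfies Symmetry, Reversibility, Proportionality and Diluted DM. This remains true on all bounded Borel models, including tree ensembles.*

*Proof.* Linearity, Dummy and Efficiency hold path by path. If $x_i=x_k$, exchanging $i$ and $k$ preserves the law of the path, which gives Symmetry. Applying $z\mapsto x-z$ and reversing time replaces $a$ by $x_j-a$ and reverses the order in step 2. This also preserves the law, which gives Reversibility.

For Diluted DM, let $f$ be non-decreasing in $i$. The integrand of $H_i$ is non-negative, and for fixed $a$ it is non-decreasing in $x_i$. Each BShap term in (1) averages differences $f(x_i,z)-f(0,z)$, where the law of $z$ does not involve $x_i$. So the right side of (1) is non-decreasing in $x_i$.

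For Proportionality, lay arcs of lengths $x_1,\dots,x_n$ around a circle in a uniformly random cyclic order. Start at a uniformly random point and walk once around, raising $z_k$ at unit speed while on arc $k$. The first arc is $j$ with probability $x_j/|x|$, the part of it ahead of the start is uniform on $[0,x_j]$, and the other arcs follow in uniform order. So this is the CShap path.

At time $r$ we have $|z|=r$, and the walker is uniform on the circle. Hence for $f(z)=g(|z|)$,

$$cs_i(f,x)=\int_0^{|x|}g'(r)\,\frac{x_i}{|x|}\,dr=\frac{x_i}{|x|}\big(g(|x|)-g(0)\big).$$

By (1), the two outer expressions integrate $g$ against finite signed measures. Their equality therefore extends to bounded Borel $g$. ∎

The uniformly random start is borrowed from systematic sampling with unequal probabilities [M, HR].

### 4.2 Axiomatizing CShap

We first need an integral representation, of a kind that is standard in cost-sharing [FM].

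**Lemma 4.2.** *Let $A$ be basic and satisfy Diluted DM or $K$-DM. For each $x$ and $i$, there is a finite non-negative measure $\mu_i^x$ on $[0,x]$ such that $A_i(f,x)=\int\partial_if\,d\mu_i^x$. Its $z_i$-marginal is Lebesgue measure on $[0,x_i]$.* (Proof in Appendix.)

**Theorem 4.3 (Uniqueness).** *On continuously differentiable models, CShap is the only basic method that satisfies Symmetry, Reversibility, Proportionality and Diluted DM.*

*Proof.* Let $A$ satisfy these axioms. By Theorem 4.1, it suffices to show that they determine $A$.

Features with $x_i=0$ receive zero, and the axioms hold for the method restricted to the remaining features. If only one remains, Efficiency determines its attribution. We may therefore consider only explicands whose $n\ge2$ coordinates are all positive.

**Step 1: the effect of raising a feature.** Fix $i$ and $x_{-i}$, and put $Q=[0,x_{-i}]$ and $X=|x_{-i}|$. Write $u$ for the coordinate $z_i$. For $a>0$, let

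$$\beta^a=(a+X)\,\mu_i^{(a,x_{-i})},$$

a measure on $[0,a]\times Q$. We know three things about it.

- Its $u$-marginal has density $a+X$ on $[0,a]$, by Lemma 4.2.
- Its $|z|$-marginal has density $a$ on $[0,a+X]$, by Proportionality.
- $\beta^a\le\beta^b$ for $a<b$. This is Diluted DM applied to $\int_0^{z_i}h(u,z_{-i})\,du$ for polynomials $h$ that are non-negative on $[0,b]\times Q$.

So $\gamma=\beta^b|_{\{u\le a\}}-\beta^a$ is non-negative, and for $r\le a$,

$$\gamma\{u\le r\}=(b-a)r=\gamma\{|z|\le r\}.$$

Since $u\le|z|$, this gives $\gamma\{u\le r<|z|\}=0$. Taking the union over rational $r<a$, and using $\gamma\{u=a\}=0$, shows that $\gamma$ is carried by $\{z_{-i}=0\}$. Hence $\gamma=(b-a)\,du\otimes\delta_0$.

Define the signed measure

$$\lambda^a=\beta^a-(a-u)\,du\otimes\delta_0-u\,du\otimes\delta_{x_{-i}} \tag{2}$$

on $[0,a]\times Q$. The formula for $\gamma$ says that $\lambda^a$ is the restriction of $\lambda^b$ to $\{u\le a\}$.

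**Step 2: the gradients disappear.** Reversibility makes $\beta^a$ invariant under $(u,z)\mapsto(a-u,\,x_{-i}-z)$. This reflection exchanges the last two terms of (2), so it also preserves $\lambda^a$.

Take a Borel set $E\subseteq Q$, and put $E^*=x_{-i}-E$ and $b=a+a'$. Reflecting, restricting and reflecting again gives

$$\lambda^{b}([a',b]\times E)=\lambda^b([0,a]\times E^*)=\lambda^a([0,a]\times E^*)=\lambda^a([0,a]\times E).$$

Slices $\{u=\text{const}\}$ are null, so $a\mapsto\lambda^a([0,a]\times E)$ is additive. It is bounded on bounded intervals, and hence linear. Therefore $\lambda^a=du\otimes\lambda_i$, for a finite signed measure $\lambda_i$ on $Q$ that **does not depend on $x_i$**.

Let $\sigma$ be the image of $\lambda_i$ under $z\mapsto|z|$. By (2), the $|z|$-marginal of $\lambda^a$ has density $a-(a-r)_+-(r-X)_+$ on $[0,a+X]$. Equivalently,

$$\mathrm{Leb}_{[0,a]}*\sigma=\mathrm{Leb}_{[0,a]}*\mathrm{Leb}_{[0,X]}.$$

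The Fourier transform of $\mathrm{Leb}_{[0,a]}$ has only isolated zeros, so $\sigma=\mathrm{Leb}_{[0,X]}$.

By (2), $\lambda_i$ is non-negative away from the two points $0$ and $x_{-i}$. Those points have masses $\sigma\{0\}=\sigma\{X\}=0$. So $\lambda_i$ is non-negative, and it has no atoms because $\sigma$ has none.

Integrating $\partial_if$ against (2), by parts in $u$, now gives

$$|x|\,A_i(f,x)=B_i(f):=H_i(f,x)+\int_Q\big[f(x_i,z)-f(0,z)\big]\,\lambda_i(dz). \tag{3}$$

Each $B_i$ integrates $f$ against a finite signed measure. So the Efficiency identity

$$\sum_iB_i(f)=|x|\,\big(f(x)-f(0)\big) \tag{4}$$

extends to all bounded Borel $f$. Symmetry extends as well, because for $x_i=x_k$ it says that the measure $B_i-B_k$, symmetrized in $i$ and $k$, is zero. It remains to determine the $\lambda_i$.

**Step 3: exactly one feature is held.** Call coordinate $k$ of $z$ *fractional* if $0<z_k<x_k$. Let $f(z)=\#\{k:z_k=x_k\}$ if $z$ has at least two fractional coordinates, and $f(z)=0$ otherwise. This function vanishes on the edges of the box, so (4) becomes

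$$\sum_i\lambda_i\{z:\ z\text{ has at least two fractional coordinates}\}=0.$$

All terms are non-negative, so all vanish. Since $\lambda_i$ has no atoms, it is carried by the points with exactly one fractional coordinate.

**Step 4: the other features move in uniform order.** Fix $j$, $x_j$, and a Borel set $E\subseteq(0,x_j)$ of Lebesgue measure $\ell$. For $S\subsetneq N\setminus\{j\}$, let $T=N\setminus(S\cup\{j\})$ and

$$P_S=\{z:\ z_j\in E,\ z_S=x_S,\ z_T=0\}.$$

For $i\in T$, put $p_i(S)=\lambda_i\{z:(0,z)\in P_S\}$. By Step 3, these numbers determine every $\lambda_i$ as $j$, $E$ and $S$ vary.

Apply (4) to the indicator of $P_S$:

$$\sum_{i\in T}p_i(S)=\ell\,\mathbf 1[S=\emptyset]+\sum_{i\in S}p_i(S\setminus\{i\}). \tag{5}$$

For $i\in T$ we have $B_i(\mathbf 1_{P_S})=-p_i(S)$. So Symmetry gives $p_i(S)=p_k(S)$ whenever $i,k\in T$ and $x_i=x_k$.

We show by induction on $\#S$ that $p_i(S)$ is determined by $\ell$, $n$ and $\#S$. By the induction hypothesis, the right side of (5) is a constant $c$ of this kind. We claim that $p_i(S)=c/\#T$ for all $i\in T$.

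To prove the claim, use a second induction, in the manner of Young [Y], on the number of $i\in T$ with $x_i\ne1$. If $x_i\neq1$, replace $x_i$ by $1$. This does not change $p_i(S)$, by Step 2, so $p_i(S)=c/\#T$ by the second induction. The features of $T$ with $x_i=1$ have equal values of $p_i(S)$, and (5) forces that value to be $c/\#T$ too. This last argument also covers the base case.

Thus every $\lambda_i$ is determined, and by (3) so is $A$. ∎

### 4.3 CShap versus BShap and IG

**Remark 4.4 (Two examples).** [SN] compare their methods on two models at the explicand $(5,1)$. Direct calculation gives the following attributions.

| Model | BShap | IG | CShap |
|---|---|---|---|
| $(z_1+z_2)^3$ | $(170,46)$ | $(180,36)$ | $(180,36)$ |
| $\min(z_1,z_2)$ | $(\tfrac12,\tfrac12)$ | $(0,1)$ | $(\tfrac16,\tfrac56)$ |

The BShap entry for the minimum corrects the one in the arXiv version of [SN]: the two orders give $(0,1)$ and $(1,0)$.

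**Remark 4.5 (Smooth interpolation).** Without ASI, Proportionality does not force smooth interpolation. The optimal method of Theorem 4.3 evaluates the model only on the edges of the box. This is why it applies to trees. It also means that CShap shares the unrealistic inputs of BShap.

**Remark 4.6 (Units).** CShap fails ASI. On $z_1z_2z_3$, formula (1) gives feature $i$ the fraction $(x_i+|x|)/(4|x|)$ of the score, which depends on the units. The method is meant for features with a common unit.

## 5 Relaxing Proportionality

For a function $g$ of one variable and $x\ne0$, measure the failure of Proportionality by

$$D_A(g,x)=\sum_i\Big|A_i\big(g(|\cdot|),x\big)-\frac{x_i}{|x|}\big(g(|x|)-g(0)\big)\Big|.$$

### 5.1 Keeping Demand Monotonicity

If the held feature is chosen by rejection sampling, DM holds exactly and the error stays bounded in every dimension.

**Theorem 5.1.** *Let $g$ range over continuously differentiable 1-Lipschitz functions.*

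*(a) Every basic method with DM has $D_A(g,x)\ge1/32$ for some $g$ and some $x\in[\frac12,1]^n$.*

*(b) Some basic method with Symmetry and DM has $D_A(g,x)\le4$ for all $g$ and all non-zero $x\in[0,1]^n$.*

*(c) For even $n$, BShap has $D_{bs}(g,x)\ge\sqrt n/10$ for some $g$ and some $x\in[\frac12,1]^n$.*

(Proof in Appendix.) Adding a zero coordinate extends the $\Omega(\sqrt n)$ bound on $[0,1]^n$ to odd $n$.

### 5.2 Keeping Scale Invariance

If we keep all the axioms that BShap and IG share in [SN], the trade-off follows a two-thirds law. The cube of Remark 4.4 already witnesses the lower bound.

**Theorem 5.2.** *Let $K\ge1$, and consider basic methods with Symmetry, ASI and $K$-DM.*

*(a) On the model $|z|^3$ at $(5,1,0,\dots,0)$, every such method gives feature 1 at most $180-K^{-2/3}/22$. Its proportional share is $180$.*

*(b) Some such method satisfies, for all $x\ne0$ and all $g\in C^3$,*

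$$D_A(g,x)\le2K^{-2/3}\,|x|^3\max_{[0,|x|]}|g'''|.$$

(Proof in Appendix.) Neither constant depends on $n$.

## 6 Conclusions

For basic methods on non-negative explicands, Proportionality costs exactly the factor $|x|/|y|$ in Demand Monotonicity. CShap pays no more than this, and on continuously differentiable models it is the only symmetric, reversible proportional method that does so. We do not know whether Reversibility can be dropped from Theorem 4.3. We also leave open the trade-off when Proportionality is required for explicands of mixed sign.

## References

[C] *Can I trust the explanations? Investigating explainable machine learning methods for monotonic models.* arXiv:2309.13246, 2023.

[FM] E. Friedman and H. Moulin. Three methods to share joint costs or surplus. *J. Economic Theory* 87, 1999.

[HR] H. O. Hartley and J. N. K. Rao. Sampling with unequal probabilities and without replacement. *Ann. Math. Statist.* 33, 1962.

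[K] S. Kurz. Bounds for the diameter of the weight polytope. arXiv:1808.03165.

[LHR] D. Lundstrom, T. Huang and M. Razaviyayn. A rigorous study of integrated gradients method and extensions to internal neuron attributions. arXiv:2202.11912, 2022.

[LR] D. Lundstrom and M. Razaviyayn. Four axiomatic characterizations of the integrated gradients attribution method. arXiv:2306.13753, 2023.

[M] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.

[N] A. Neyman. Renewal theory for sampling without replacement. *Ann. Probab.* 10, 1982.

[O] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[SN] M. Sundararajan and A. Najmi. The many Shapley values for model explanation. arXiv:1908.08474, 2019.

[Y] H. P. Young. Monotonic solutions of cooperative games. *Int. J. Game Theory* 14, 1985.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

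If $x_i=0$, take the zero measure. Otherwise, compare $x$ with $(0,x_{-i})$, where feature $i$ receives zero. Either monotonicity axiom then gives $A_i(f,x)\ge0$ whenever $f$ is non-decreasing in $i$.

For a polynomial $h$, put $f_h(z)=\int_0^{z_i}h(u,z_{-i})\,du$. The functional $h\mapsto A_i(f_h,x)$ is linear, and it is non-negative when $h\ge0$ on the box. By the Weierstrass and Riesz theorems, it is integration against a finite non-negative measure $\mu_i^x$.

Given a model $f$, choose a polynomial $h$ with $|h-\partial_if|\le\epsilon$ on the box. Both $f_{h+\epsilon}-f$ and $f-f_{h-\epsilon}$ are non-decreasing in $i$. So $A_i(f,x)$ lies between $\int(h-\epsilon)\,d\mu_i^x$ and $\int(h+\epsilon)\,d\mu_i^x$. Letting $\epsilon\to0$ gives the representation.

The marginal follows from Dummy and Efficiency, applied to models of $z_i$ alone. ∎

### A.2 Proof of Theorem 5.1

**(a)** Let $g(r)=\frac14-(\frac12-r)_+^2$, and consider $x\in\{\frac12,1\}^n$. By concavity, $g(z_i)-g(|z|)$ is non-decreasing in $i$. On $g(z_i)$, feature $i$ receives $\frac14$ for either value of $x_i$. So DM implies that its attribution on $g(|z|)$ cannot rise when $x_i$ goes from $\frac12$ to $1$.

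Put $X=|x_{-i}|\in[\frac12,n-1]$. The proportional share of $i$ rises by

$$\frac14\cdot\frac{X}{(1+X)(1+2X)}\ \ge\ \frac1{16n}.$$

The absolute errors of feature $i$ at the two explicands therefore sum to at least $1/(16n)$. Averaging over $x$ and summing over $i$ shows that the average of $D_A(g,x)$ is at least $1/32$.

**(b)** Draw a uniformly random order and independent uniform caps $a_k\in[0,1]$. Examine the features in order, moving each to its explicand value, until the first $j$ with $x_j>a_j$. Hold this $j$ at $a_j$, move all later features fully, and then finish $j$. If there is no such $j$, nothing is held. Attribute the expected changes in $f$. This method is basic and symmetric.

To check DM, fix the order and the caps. Whether a feature before $i$ is held does not depend on $x_i$. If one is, then $i$ receives $f(x_i,z)-f(0,z)$. If none is, then with $m=\min(x_i,a_i)$ it receives

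$$\big[f(m,z)-f(0,z)\big]+\big[f(x)-f(m,x_{-i})\big].$$

In both cases $z$ does not depend on $x_i$. Each of these differences is non-decreasing in $x_i$ when $f$ is non-decreasing in $i$.

Now let $x\in[0,1]^n$ and $s=|x|$. Let $F$ be the set of features before the held one, with $F=N$ if nothing is held, and let $R=\sum_{k\in F}x_k$. An examined feature $k$ is held with conditional probability $x_k$. Hence

$$\mathbb E R\le\sum_kx_k\Pr[k\text{ is examined}]=\Pr[\text{some feature is held}]\le1.$$

Condition on $F$. For $k\in F$, both the change in $f$ and the proportional share are at most $x_k$ in absolute value. These features contribute at most $2R$ to the error.

If $F\ne N$, the pair $(j,a_j)$ is uniform on $\{(j,a):j\notin F,\ 0\le a<x_j\}$, and the later features are in uniform order. So the rest of the path is a CShap path. By Theorem 4.1, each $k\notin F$ receives $x_k\,(g(s)-g(R))/(s-R)$ in conditional expectation. The total error of these features is

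$$\Big|\tfrac Rs\big(g(s)-g(0)\big)-\big(g(R)-g(0)\big)\Big|\le2R.$$

Averaging over $F$ gives $D_A\le4\,\mathbb ER\le4$.

**(c)** Let $n=2k$, $\alpha=k^{-1/2}$, $\omega=8\pi/3$ and $g(r)=\sin(\omega r)/\omega$. Give $k$ features the value $\frac34+\alpha/\omega$, and the others the value $\frac34-\alpha/\omega$. Then $g(|x|)=g(0)$, so every proportional share is zero.

Generate the BShap order by independent uniform arrival times, as in [O]. Writing $\mathrm i=\sqrt{-1}$,

$$bs_j=\frac1\omega\operatorname{Im}\Big[(e^{\mathrm i\omega x_j}-1)\int_0^1\prod_{l\ne j}\big(1-t+te^{\mathrm i\omega x_l}\big)\,dt\Big]
=\pm\frac{\sin\alpha}{\omega}\int_0^1\big|1-t+te^{\mathrm i\alpha}\big|^{2k-2}dt .$$

The last integrand is at least $(1-\alpha^2/4)^{k-1}\ge\frac34$, and $\sin\alpha\ge\frac56\alpha$. So $D_{bs}\ge5\sqrt k/(4\omega)\ge\sqrt n/10$. ∎

### A.3 Proof of Theorem 5.2

**(a)** Keep features $3,\dots,n$ at zero. Let $\mu=\mu_1^{(1,1)}$ be the measure of Lemma 4.2. It is a probability measure on points $(u,t)\in[0,1]^2$, with $u$ uniform. Put

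$$p=\int2ut\,d\mu,\qquad q=\int t^2\,d\mu,\qquad V=\int(u-t)^2d\mu=\tfrac13-p+q.$$

Symmetry and Efficiency on $z_1^2z_2+z_1z_2^2$ give $p+q=1$. By ASI, the attribution in question equals that of $(5z_1+z_2)^3$ at $(1,1)$, which is

$$125+75p+15q=180-30V.$$

It suffices to show that $V\ge K^{-2/3}/650$. Let $w=2\sqrt V$. If $w>\frac18$, then $V>1/256$ and we are done, so assume $w\le\frac18$.

Let $R=\{(u,t):u\ge\frac12,\ |u-t|\le w\}$. Chebyshev's inequality gives $\mu(R)\ge\frac14$. For $0<c\le\frac14$, let $R_c=\{(cu,t):(u,t)\in R\}$.

Apply $K$-DM to $(c,1)\le_1(1,1)$ and use ASI. This gives

$$c\int h(cu,t)\,d\mu\le K\int h\,d\mu$$

for polynomials $h$ that are non-negative on the square, and hence for all non-negative Borel $h$. In particular, $\mu(R_c)\ge c/(4K)$.

Every $R_c$ lies in $W=[0,\frac14]\times[\frac38,1]$, and $\mu(W)\le64V$. A point $(v,t)$ belongs to $R_c$ only if $c=v/u$ for some $u\ge\max(\frac12,4v)$ with $|u-t|\le w$. These $u$ form an interval of length at most $2w$, on which $|dc/du|=c/u\le\frac12$. So the corresponding values of $c$ have measure at most $w$. By Fubini's theorem,

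$$\frac1{128K}\le\int_0^{1/4}\mu(R_c)\,dc\le w\,\mu(W)\le128\,V^{3/2}.$$

Thus $V\ge2^{-28/3}K^{-2/3}\ge K^{-2/3}/650$.

**(b)** We modify the micro features of [SN], leaving each feature uncut with a small probability. Let $m=\lfloor K^{1/3}\rfloor$ and $\delta=m^{-2}$. Independently for each $j$, draw $\theta_j$ uniformly from $(0,1)$, and set $m_j=1$ with probability $\delta$ and $m_j=m$ otherwise. Follow the path

$$z_j(\tau)=x_j\,\frac{\lfloor m_j\tau+\theta_j\rfloor}{m_j},\qquad0\le\tau\le1.$$

Give each feature the expected change in $f$ at its jumps. Almost surely no two jumps coincide, so the method is basic. It is also symmetric and scale invariant.

Cut $[0,1]$ into $m$ equal cells. The time $\tau$ at which feature $i$ passes the value $\sigma x_i$ has density

$$\rho(\sigma,\tau)=\delta+(1-\delta)\,m\,\mathbf 1[\sigma\text{ and }\tau\text{ lie in the same cell}].$$

Therefore

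$$A_i(f,x)=\int_0^{x_i}\!\!\int_0^1\rho(u/x_i,\tau)\;\mathbb E\,\partial_if\big(u,z_{-i}(\tau)\big)\,d\tau\,du.$$

The expectation does not involve $x_i$, and $\delta\le\rho\le m$. Since $m/\delta=m^3\le K$, the method satisfies $K$-DM.

For the error bound, rescale so that $|x|=1$, and let $M=\max_{[0,1]}|g'''|$. Draw $(\sigma,\tau)$ with density $\rho$, independently of the path. This pair is exchangeable and has uniform marginals. Then

$$A_i=x_i\,\mathbb E\,g'(\tau+Y),\qquad Y=x_i(\sigma-\tau)+\sum_{j\ne i}\big(z_j(\tau)-x_j\tau\big),$$

while the proportional share is $x_i\,\mathbb E\,g'(\tau)$.

Let $\eta=(\delta+m^{-2})/4=1/(2m^2)$. The variable $\sigma-\tau$, and each $z_j(\tau)/x_j-\tau$ with $x_j>0$, has second moment at most $\eta$. By convexity, $\mathbb EY^2\le\eta$.

Given $\tau$, each $z_j(\tau)-x_j\tau$ has mean zero. Together with exchangeability, this gives

$$\big|\mathbb E[g''(\tau)Y]\big|=\frac{x_i}2\Big|\mathbb E\big[(g''(\tau)-g''(\sigma))(\sigma-\tau)\big]\Big|\le\frac{M\eta}2 .$$

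The Taylor remainder contributes at most $M\,\mathbb EY^2/2\le M\eta/2$. So feature $i$ has error at most $x_iM\eta$. Summing over $i$ and using $m\ge K^{1/3}/2$ gives $D_A\le M\eta\le2MK^{-2/3}$. ∎
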